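# Each Nonlinear Layer Takes a Square Root of the Quantum Communication Advantage in Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When one party holds an input and another holds a neural network, quantum communication can reduce the cost of inference exponentially. Gilboa, Michaeli, Soudry and McClean showed this for shallow graph networks after replacing the usual activation by a quadratic polynomial. We determine what happens without this replacement. Consider networks with $L$ hidden layers of width $N$, bounded spectral norms, and features of order one. For every Lipschitz activation that is not affine, we prove that inference to small constant error has quantum communication complexity $\tilde\Theta(N^{1-2^{-L}})$. Classical protocols and one-way quantum protocols have complexity $\tilde\Theta(N)$. A polynomial quantum advantage therefore survives at every fixed depth, but it requires interaction, and each layer replaces it by its square root. The same exponent governs the number of queries to an amplitude-encoded input. We also show that the choice of a quadratic was forced: for one hidden layer, no other activation of polynomially bounded slope gives an exponential advantage.

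## 1 Introduction

The data on which a model is evaluated is often stored far from its weights. A vector with $N$ entries fits in the amplitudes of $\log N$ qubits, so one may hope to run inference while transmitting very little. Gilboa, Michaeli, Soudry and McClean [1] showed that this is possible for distributed quantum circuits, and for graph networks with one hidden layer and a quadratic activation. In their experiments the quadratic takes the place of a PReLU at little cost in accuracy. They identify the extension to more powerful networks as an unresolved point.

This suggests asking how the quantum advantage depends on the activation, and on how many times it is applied. Standard methods point to a pessimistic answer. If the features have size about one, the amplitudes have size about $N^{-1/2}$, and reading one neuron by amplitude estimation takes about $\sqrt N$ rounds. For one hidden layer it is enough to read a few random neurons. For two layers, nesting this procedure is already as expensive as sending the input. It turns out that nesting is far from optimal, and that the true cost can be determined at every fixed depth.

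Our results are as follows.

- Networks with $L$ hidden layers and a Lipschitz activation can be evaluated with $O(N^{1-2^{-L}}\log N)$ qubits of communication. The exponents for one, two and three layers are $1/2$, $3/4$ and $7/8$ (Section 3).
- These exponents are optimal for every non-affine Lipschitz activation, including ReLU, PReLU, GELU and tanh, even with unlimited entanglement (Section 3).
- Interactive classical protocols need $\Omega(N/\log N)$ bits, and one-way quantum protocols need as many qubits (Section 3).
- For one hidden layer, the advantage is exponential exactly when the activation is a polynomial of degree two. In the one-way setting of [1], restoring the PReLU leaves at most a constant-factor advantage (Section 4).

## 2 Preliminaries

### 2.1 Nonlinear functions of amplitude-encoded data

Some quantum algorithms for neural networks measure between layers [5, 6], while others transform amplitudes coherently [2, 3]. The coherent approach is used in [1] for a single nonlinearity. Rattew et al. [4] extend it to residual networks of constant depth at polylogarithmic cost.

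These polylogarithmic bounds concern smooth activations applied to a vector of *unit norm*. Only a bounded number of entries of such a vector can exceed a given constant, so almost all neurons operate where the activation is nearly linear. We consider vectors of norm $\sqrt N$, the scale produced by standard initialization and by layer normalization. For ReLU and PReLU the two conventions differ only by a rescaling of the output.

### 2.2 Communication complexity

We write $R_\varepsilon$ and $Q_\varepsilon$ for the number of bits and qubits needed for Bob to estimate a quantity to additive error $\varepsilon$ with probability $2/3$. Shared randomness and local computation are free. An arrow, as in $Q^\to_\varepsilon$, restricts the protocol to one message from Alice. A star, as in $Q^*_\varepsilon$, allows prior entanglement.

The standard exponential separation is Vector in Subspace [7, 8], which asks for the value of a quadratic form. Wang [9] recently showed that its classical complexity is $\Theta(\sqrt N)$. For a single inner product, the advantage is quadratic in the precision (see [10]). One-way quantum lower bounds are known for hidden partition problems of higher degree [11], but those problems become easy once Bob may speak. For the networks considered here, we know of no earlier sublinear protocol for two or more layers, and no interactive lower bound whose exponent grows with depth.

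## 3 Distributed inference with nonlinear activations

Notation and the results we quote are collected in Appendix A.

**Definition 3.1.** A network of width $N$ with $L$ hidden layers consists of matrices $A_1,\dots,A_L\in\mathbb R^{N\times N}$ with $\|A_\ell\|\le1$ and a vector $w\in[-1,1]^N$. Given an activation $\sigma:\mathbb R\to\mathbb R$, applied entrywise, its output is defined by
$$h_0=x,\qquad h_\ell=\sigma(A_\ell h_{\ell-1}),\qquad \varphi(x)=\frac1N\langle w,h_L\rangle .$$

**Problem 1** (Nonlinear Network Inference). Alice holds $x\in\mathbb R^N$ with $\|x\|\le\sqrt N$, and Bob holds the network. They must estimate $\varphi(x)$ to additive error $\varepsilon$.

We regard $\sigma$, $L$ and $\varepsilon$ as fixed, and implied constants may depend on them. All lower bounds hold for every $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\sigma$ and $L$.

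A *query* is one use of a unitary that prepares
$$|\hat x\rangle=N^{-1/2}\Big(x,\sqrt{N-\|x\|^2},\,0\Big)\in\mathbb R^{N+2},$$
or of its inverse, possibly controlled. Bob can make a query by sending a register to Alice and receiving it back, which costs $O(\log N)$ qubits.

### 3.1 Communication complexity as a function of depth

**Lemma 1.** *If $\sigma$ is Lipschitz, Problem 1 can be solved with $O(N^{1-2^{-L}})$ queries.*

Proof: Appendix B.1.

The protocol never estimates a hidden neuron. It applies the phase $e^{i\langle v,h_\ell\rangle}$ using three phases of the form $e^{i\langle v',h_{\ell-1}\rangle}$. To do so, it splits the first phase into many small pieces and processes them in parallel. About $\|v\|_1\le\sqrt N\|v\|$ pieces address a neuron at any one time, and they do so independently. Their contributions add like the steps of a random walk, so $\|v'\|^2$ is about $\sqrt N\|v\|$. Iterating this relation gives the exponent.

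Each piece is a linear combination of unitaries followed by amplitude amplification [12]. Parallel phases also underlie the amplitude estimation algorithm of [13], and merging many estimates into one phase is the idea behind [14].

**Lemma 2.** *If $\sigma$ is Lipschitz and not affine, then*
$$Q^*_\varepsilon=\Omega\big((N/\log N)^{1-2^{-L}}\big).$$
*For $L=1$, $Q^*_\varepsilon=\Omega(\sqrt N)$. The same bounds hold for the number of queries.*

Proof: Appendix B.3.

We encode a bit in a neuron using two distributions that agree at low frequencies but give different averages of $\sigma$. This is a variant of moment matching [16, 17]. The polynomial method [15] then applies one layer at a time. Averaging a polynomial of degree $D$ over one layer leaves a polynomial of degree $O(D^2\log N/N)$ in the bits of the next.

**Lemma 3.** *Let $\sigma$ be Lipschitz and not affine.*

*i) Both $R_\varepsilon$ and $Q^\to_\varepsilon$ are $\Omega(N/\log N)$.*

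*ii) $R^\to_\varepsilon=O(N)$. For $L=1$, $R^\to_\varepsilon=O(N/\log N)$.*

Proof: Appendix B.4.

The lower bound evaluates the XOR-fiber of a protocol (see [18]) at complex points, using Beckner's inequality [19]. That inequality was recently applied to Fourier level inequalities in [20].

Together the three lemmas give our main result.

**Theorem 1.** *Let $\sigma$ be Lipschitz and not affine, and let $L\ge1$. For every sufficiently small constant $\varepsilon$, Problem 1 satisfies*
$$Q_\varepsilon,\ Q^*_\varepsilon=\tilde\Theta\big(N^{1-2^{-L}}\big),\qquad R_\varepsilon,\ R_\varepsilon^\to,\ Q^\to_\varepsilon=\tilde\Theta(N).$$
*Its quantum query complexity is also $\tilde\Theta(N^{1-2^{-L}})$.*

Up to logarithms, the ratio of classical to quantum communication is thus $N^{2^{-L}}$.

## 4 Graph neural networks

For $L=1$, Problem 1 is the graph network problem of [1] with one feature per node and message passing operator $A_1$, up to a rescaling of the activation. For PReLU, Lemmas 1–3 give
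$$Q^\to_\varepsilon,\ R^\to_\varepsilon,\ R_\varepsilon=\Theta(N/\log N),\qquad Q_\varepsilon=\tilde\Theta(\sqrt N).$$

To compare this with polynomial activations, we allow any $\sigma$ for which there are constants $K,\nu\ge0$ with
$$|\sigma(u)-\sigma(v)|\le K(1+|u|+|v|)^\nu|u-v|. \tag{4.1}$$

**Theorem 2.** *Let $L=1$ and let $\sigma$ satisfy (4.1).*

*i) If $\sigma$ is affine, then $R_\varepsilon^\to=O(1)$.*

*ii) If $\sigma$ is a polynomial of degree two, then $Q_\varepsilon^\to=O(\log N)$ and $R_\varepsilon=\Omega(\sqrt N)$.*

*iii) If $\sigma$ is a polynomial of degree $d\ge3$, then $Q^*_\varepsilon=\Omega(N^{1/2-1/d})$.*

*iv) If $\sigma$ is not a polynomial, then $Q^*_\varepsilon=\Omega(\sqrt N)$.*

*Parts iii) and iv) hold even under the promise $\|h_1\|\le C\sqrt N$, for a suitable constant $C$.*

Proof: Appendix B.5.

Parts i) and ii) are essentially known [1, 9]. Parts iii) and iv) show that no other activation in this class gives an exponential advantage, since $O(N\log N)$ classical bits always suffice. The quadratic case also does not survive composition. Two quadratic layers with $A_2=I$ realize a quartic activation, and so require $\Omega(N^{1/4})$ qubits.

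## 5 Discussion

Once many neurons operate in their nonlinear range, the communication exponent does not depend on the shape of a non-affine Lipschitz activation. It is set by the depth alone. Exponential savings are special to the quadratic model, while polynomial savings are available for ordinary networks with no change to the architecture.

These are asymptotic, worst-case results. The hard instances have dense weight matrices, and trained networks or sparse graphs may be much easier. The constants, including $1/\varepsilon_0$, grow rapidly with $L$, and we have not optimized local computation. Appendix C lists some remaining questions.

## A Notation and quoted results

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes constants independent of $N$, and $N$ is assumed large. A function on $\{\pm1\}^m$ is identified with its multilinear extension to $\mathbb C^m$. For $\zeta\in\mathbb C^m$ and uniform $r\in\{\pm1\}^m$, define
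$$(T_\zeta F)(x)=\mathbb E_r\Big[F(r)\prod_j(1+\zeta_jx_jr_j)\Big].$$
A scalar subscript means that all $\zeta_j$ are equal. We use the following results.

- **(F1)** [22] Suppose the top-left block of a unitary is a Hermitian matrix $H$. For $t\ge0$ and $0<\delta<1/2$, some circuit with $O(t+\log(1/\delta))$ uses of that unitary and its inverse, possibly controlled, has top-left block within $\delta$ of $e^{itH}$.
- **(F2)** [23] The acceptance probabilities of an entanglement-assisted protocol with $c$ qubits have the form $\langle\alpha_x,\beta_r\rangle$, where $x,r$ are the inputs and $\|\alpha_x\|,\|\beta_r\|\le2^c$.
- **(F3)** [19] For $0<\rho\le1$, $p=1+\rho^2$ and $p'=p/(p-1)$, every $F:\{\pm1\}^m\to\mathbb C$ satisfies $\|T_{i\rho}F\|_{p'}\le\|F\|_p$ under the uniform measure.
- **(F4)** [24] For an absolute constant $C$ and $n\le m$, a uniformly random $n\times m$ sign matrix has norm at most $C\sqrt m$ with probability $1-o(1)$.
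- **(F5)** [9] Given a unit vector $u\in\mathbb R^N$ for Alice and a subspace $H$ of dimension $N/2$ for Bob, distinguishing $u\in H$ from $u\in H^\perp$ with bounded error takes $\Omega(\sqrt N)$ classical bits.

## B Proofs

### B.1 Proof of Lemma 1

We first smooth the activation.

**Lemma 4.** *Let $\sigma$ be Lipschitz, $0<\eta<1$ and $R_0\ge1$. There is a real-valued finite sum $\tilde\sigma(u)=\sum_\omega f_\omega e^{i\omega u}$ with*
$$|\tilde\sigma(u)-\sigma(u)|\le\eta(1+|u|)\ \text{ for }|u|\le R_0,\qquad \sup|\tilde\sigma'|\le C,\qquad \sum_\omega\omega^2|f_\omega|\le C,$$
*where $C$ depends only on $\sigma$ and $\eta$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $[-1,1]$. Put $s(u)=\eta'\sqrt{1+u^2}$ and
$$\sigma_1(u)=\int\sigma(v)\,\chi\Big(\frac{v-u}{s(u)}\Big)\frac{dv}{s(u)}.$$
For small $\eta'$ we have $|\sigma_1(u)-\sigma(u)|\le\frac\eta2(1+|u|)$. The $j$th derivative of the kernel in $u$ is $O((1+|u|)^{-1-j})$. It is supported on an interval of length $O(1+|u|)$, on which $|\sigma|=O(1+|u|)$. Hence
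$$|\sigma_1^{(j)}(u)|\le C(1+|u|)^{1-j}\qquad(0\le j\le3).$$

Multiply $\sigma_1$ by $\chi_1(u/R_0)$, where $\chi_1$ is a fixed smooth function equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The product $\sigma_2$ obeys the same derivative bounds, so $\int(\sigma_2'')^2+(\sigma_2''')^2\le C$. Extend $\sigma_2$ with period $6R_0$, and let $f_\omega$, for $\omega\in\frac{\pi}{3R_0}\mathbb Z$, be its Fourier coefficients. By Cauchy–Schwarz and Parseval,
$$\Big(\sum\omega^2|f_\omega|\Big)^2\le\sum(\omega^4+\omega^6)|f_\omega|^2\cdot\sum\frac1{1+\omega^2}=O(1/R_0)\cdot O(R_0).$$
Take $\tilde\sigma$ to be a Fejér mean of high order. Fejér means converge uniformly, and increase neither $|f_\omega|$ nor the bound on the derivative. ∎

Let $\tilde h_\ell$ and $\tilde\varphi$ be the features and output of the network with activation $\tilde\sigma$, and let $K$ be the Lipschitz constant of $\sigma$. Whenever $\|\tilde h_{\ell-1}\|\le R_0$,
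$$\|\tilde h_\ell\|\le(|\sigma(0)|+1)\sqrt N+(K+1)\|\tilde h_{\ell-1}\|,$$
$$\|\tilde h_\ell-h_\ell\|\le K\|\tilde h_{\ell-1}-h_{\ell-1}\|+\eta\big(\sqrt N+\|\tilde h_{\ell-1}\|\big).$$
We can therefore take $R_0=C_0\sqrt N$, with $C_0$ independent of $\eta$, so that $\|\tilde h_\ell\|\le R_0$ for all $\ell$. A small constant $\eta$ then gives $|\tilde\varphi-\varphi|\le\varepsilon/2$.

Let $V$ be a finite set of vectors of norm at most $B$, known to Bob. An *$(\ell,B,\delta)$-routine* for $V$ is a query circuit of the form $\sum_{v\in V}|v\rangle\langle v|\otimes W_v$ such that
$$\big\|W_v|0\rangle-e^{i\langle v,\tilde h_\ell\rangle}|0\rangle\big\|\le\delta\qquad(v\in V).$$
By orthogonality, the same error bound holds when the first register is in superposition or is entangled with other registers.

For $\ell=0$, put $|\hat v\rangle=B^{-1}(v,0,\sqrt{B^2-\|v\|^2})$. Preparing $|\hat x\rangle$ and then undoing a preparation of $|\hat v\rangle$ gives a unitary with top-left entry $\langle v,x\rangle/(B\sqrt N)$. Apply (F1) with $t=B\sqrt N$ and accuracy $\delta^2/2$. For constant $\delta$, this is a $(0,B,\delta)$-routine with $O(B\sqrt N+1)$ queries.

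**Lemma 5.** *For every finite $V$, an $(\ell,B,\delta)$-routine can be built from three $(\ell-1,B',\delta/8)$-routines and no further queries, where*
$$B'=C\delta^{-1}\big(B\sqrt N+B^2\big)^{1/2}.$$

*Proof.* All operations below are controlled on $v$, so fix $v$. Put $y=A_\ell\tilde h_{\ell-1}$ and
$$H=\langle v,\tilde h_\ell\rangle=\sum_{j,\omega}v_jf_\omega e^{i\omega y_j}.$$
Let $\lambda=B\sqrt N\sum|f_\omega|$, so that $|H|\le\sum_{j,\omega}|v_jf_\omega|\le\lambda$. Fix an integer $T\ge\max(\lambda,6\lambda^2/\delta)$.

*One register.* The basis labels $k$ are the pairs $(j,\omega)$ and two idle labels $\pm$. Each label has a probability $\pi_k$, a vector $p_k$ and a phase $s_k$. For $k=(j,\omega)$, set
$$\pi_k=\frac{|v_jf_\omega|}{2T},\qquad p_k=\omega e_j,\qquad s_k=ie^{i\arg(v_jf_\omega)}e^{i\langle p_k,y\rangle},$$
with $\arg 0=0$. For the idle labels set $p_\pm=0$ and $s_\pm=\pm1$. The remaining probability is at least $1/2$, and we divide it so that $\pi_+-\pi_-=1/2$.

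Let $|\pi\rangle=\sum\sqrt{\pi_k}|k\rangle$, $S=\mathrm{diag}(s_k)$ and $\Gamma=2|\pi\rangle\langle\pi|-I$. Then $2\langle\pi|S|\pi\rangle=F$, where $F=1+iH/T$. Direct calculation gives
$$
\begin{aligned}
\Gamma S|\pi\rangle&=F|\pi\rangle-S|\pi\rangle,\\
\Gamma S^\dagger\Gamma S|\pi\rangle&=(|F|^2-1)|\pi\rangle-FS^\dagger|\pi\rangle,\\
-S\Gamma S^\dagger\Gamma S|\pi\rangle&=F|\pi\rangle+(1-|F|^2)S|\pi\rangle .
\end{aligned}\tag{B.1}
$$
The last state is within $\frac32H^2/T^2$ of $e^{iH/T}|\pi\rangle$.

*Many registers.* Bob prepares $|\pi\rangle^{\otimes T}$, applies this sequence to all $T$ registers in parallel, and undoes the preparation. This produces the phase $e^{iH}$ with error at most $\frac32\lambda^2/T\le\delta/4$.

Only the three operators $(S^{\pm1})^{\otimes T}$ depend on $x$. Up to phases known to Bob, each multiplies $|k_1,\dots,k_T\rangle$ by
$$e^{\pm i\langle P,y\rangle}=e^{i\langle\pm A_\ell^{\mathsf T}P,\ \tilde h_{\ell-1}\rangle},\qquad P=p_{k_1}+\dots+p_{k_T}.$$
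To implement it, Bob writes $\pm A_\ell^{\mathsf T}P$ in a new register, or writes $0$ if $\|P\|>B'$. He calls an $(\ell-1,B',\delta/8)$-routine with fresh ancillas, and then uncomputes the new register. On the ideal state, this has error at most $\delta/8+2\Pr[\|P\|>B']^{1/2}$.

*The size of $P$.* By (B.1), the ideal state before each call is a tensor power of $\alpha|\pi\rangle+\beta S^{\pm1}|\pi\rangle$, with $|\alpha|,|\beta|\le\sqrt2$. The labels are therefore independent, with probabilities $\pi_k|\alpha+\beta s_k^{\pm1}|^2\le8\pi_k$. Lemma 4 gives
$$\mathbb E\|p_k\|^2\le\frac{4\|v\|_1}{T}\sum_\omega\omega^2|f_\omega|\le\frac{CB\sqrt N}{T}.$$
Since $|f_\omega|=|f_{-\omega}|$, we have $\sum\pi_kp_k=0$. Moreover,
$$\sum_k\pi_ks_kp_k=\frac1{2T}\sum_jv_j\tilde\sigma'(y_j)e_j .$$
Expanding $|\alpha+\beta s_k^{\pm1}|^2$ now gives $\|\mathbb Ep_k\|\le CB/T$. Hence
$$\mathbb E\|P\|^2\le T\,\mathbb E\|p_k\|^2+T^2\|\mathbb Ep_k\|^2\le C(B\sqrt N+B^2).$$
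By Markov's inequality, the stated $B'$ makes $\Pr[\|P\|>B']\le(\delta/16)^2$. Each of the three calls then contributes error at most $\delta/4$. ∎

To finish, take $V=\{0,w/(C_0N)\}$ at layer $L$, so that $B=O(N^{-1/2})$. The relative phase is $\tilde\varphi/C_0\in[-1,1]$. With a small constant $\delta$, a constant number of Hadamard tests estimates its sine, and hence determines $\tilde\varphi$ to error $\varepsilon/2$.

After $j$ applications of Lemma 5, the norm bound is $O(N^{1/2-2^{-j}})$. Each test thus uses $3^L$ routines at layer $0$, and each of these makes $O(N^{1-2^{-L}})$ queries. ∎

### B.2 The hard instances

Let $\sigma$ satisfy (4.1), with $\nu=0$ in the Lipschitz case. A *code* for $\sigma$ is a pair of probability measures $\mu_\pm$ on $\mathbb R$, with finite moments of order $2\nu+6$, such that $\int\sigma\,d\mu_\pm=\bar\sigma\pm\kappa$ for some $\bar\sigma\in\mathbb R$ and $\kappa>0$.

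**Lemma 6.** *Suppose $\sigma$ is not a polynomial. Fix an even integer $k\ge2\nu+8$, and let $\psi$ be the probability density proportional to $(\sin t/t)^k$. For some $\omega>k$ and $\theta\in\mathbb R$,*
$$d\mu_\pm=\psi(t)\big(1\pm\cos(\omega t+\theta)\big)\,dt$$
*is a code. Its two characteristic functions agree on $[-\omega_0,\omega_0]$, where $\omega_0=\omega-k$.*

*Proof.* The Fourier transform of $\psi$ vanishes outside $(-k,k)$. For any $\omega>k$, the measures therefore have mass one and their characteristic functions agree as claimed. It remains to find $\omega>k$ with $\int\sigma\psi e^{i\omega t}dt\ne0$, since $\theta$ can then be chosen to make $\kappa>0$.

Suppose there is none. Then the Fourier transform of the real, continuous, integrable function $\sigma\psi$ is supported in $[-k,k]$. So $\sigma\psi$ extends to an entire function $F$ with $|F(t)|\le Ce^{k|\operatorname{Im}t|}$. Since $\sigma$ is locally bounded, $F$ vanishes to order at least $k$ at each zero of $\psi$, and $F/\psi$ is entire.

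On the circles $|t|=(j+\frac12)\pi$ we have $|\sin t|\ge e^{|\operatorname{Im}t|}/C$, so $|F/\psi|\le C|t|^k$ there. By Cauchy's estimates, $\sigma=F/\psi$ is a polynomial, a contradiction. ∎

Fix a code, widths $n_L\le\dots\le n_0\le N$, numbers $\gamma_\ell\ge1$, and sign matrices $U_\ell\in\{\pm1\}^{n_\ell\times n_{\ell-1}}$. We generate an input from the output layer backwards. Draw a uniform sign $b$ and set $z_L=(b,\dots,b)\in\{\pm1\}^{n_L}$. For $\ell=L,\dots,1$:

1. Draw $y_\ell\in\mathbb R^{n_\ell}$ with independent entries, the $i$th having law $\mu_{z_{\ell,i}}$.
2. Draw $z_{\ell-1}\in\{\pm1\}^{n_{\ell-1}}$ with independent entries and mean vector
$$\tfrac12\sin\big(\gamma_\ell U_\ell^{\mathsf T}y_\ell/\sqrt{n_{\ell-1}}\big).\tag{B.2}$$

Inputs and weights are padded with zeros to width $N$.

**Lemma 7.** *Suppose $\sigma$ is Lipschitz or $L=1$. There are constants $\gamma_\ell$ and $\varepsilon_0>0$, widths $n_\ell=\Theta(N)$, matrices $U_\ell$, a network, and a threshold $\varphi_0$ with the following properties.*

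*i) With probability at least $0.9$, the input $z_0$ gives $b(\varphi(z_0)-\varphi_0)>\varepsilon_0$ and $\|h_1\|\le C\sqrt N$.*

*ii) If $s$ and $a$ have entries in $\{0,\pm1\}$, with $k$ and $D$ nonzero entries respectively, then*
$$s^{\mathsf T}U_\ell a\le\sqrt{6kD(k+D)\ln(2N)}.$$

*Proof.* Let $\gamma_L$ be a large integer constant. Set $\gamma_{\ell-1}=\gamma_\ell^3$ and $n_{\ell-1}=\gamma_\ell^3n_\ell$, with $n_L$ maximal subject to $n_0\le N$. Constants $C$ in this proof do not depend on $\gamma_L$.

Choose the $U_\ell$ independently and uniformly, and put
$$M_\ell=\frac{2U_\ell}{\gamma_\ell\sqrt{n_{\ell-1}}},\qquad A_1=M_1,\qquad A_\ell=M_\ell/\kappa\quad(\ell\ge2).$$
Let $w$ be the indicator of the first $n_L$ neurons.

Let $G$ be the event that ii) holds and that all $\|A_\ell\|\le1$. By Hoeffding's inequality, a given pair $(s,a)$ violates ii) with probability at most $(2N)^{-3(k+D)}$. There are at most $(2N)^{k+D}$ such pairs. A union bound and (F4) give $\Pr[G]=1-o(1)$ when $\gamma_L$ is large.

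*One layer.* Write $n=n_\ell$, $m=n_{\ell-1}$, $z=z_{\ell-1}$, and drop the index $\ell$ elsewhere. Condition on $y$, which is independent of $U$, and put $u=\gamma y/\sqrt m$. For each $i$, the signs $U_{ij}z_j$ are independent as $j$ varies, with mean $\frac12\sin u_i\prod_{l\ne i}\cos u_l$. So $(Mz)_i$ is subgaussian with variance proxy $4/\gamma^2$, around the mean
$$y_i\,\frac{\sin u_i}{u_i}\prod_{l\ne i}\cos u_l .$$
This mean has absolute value at most $|y_i|$, and differs from $y_i$ by at most $|y_i|\|u\|^2/2$. Since $\mathbb E\|y\|^6\le Cn^3$,
$$\mathbb E\|Mz-y\|^2\le\frac{4n}{\gamma^2}+\frac{C\gamma^4n^3}{m^2}\le\frac{Cn}{\gamma^2}.\tag{B.3}$$
It also follows that $(Mz)_i$ has bounded moments of order $2\nu+6$.

*All layers.* Let $\hat y_\ell$ be the first $n_\ell$ pre-activations of layer $\ell$ on input $z_0$, and put
$$\Delta_\ell^2=\mathbb E\big[1_G\|\hat y_\ell-y_\ell\|^2\big]/n_\ell .$$
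By (B.3), $\Delta_1\le C/\gamma_1$. For $\ell\ge2$,
$$
\begin{aligned}
\hat y_\ell-y_\ell={}&A_\ell\big(\sigma(\hat y_{\ell-1})-\sigma(y_{\ell-1})\big)+A_\ell\big(\sigma(y_{\ell-1})-\bar\sigma\mathbf 1-\kappa z_{\ell-1}\big)\\
&+\bar\sigma A_\ell\mathbf 1+(M_\ell z_{\ell-1}-y_\ell).
\end{aligned}
$$
On $G$, the first term has norm at most $K\|\hat y_{\ell-1}-y_{\ell-1}\|$. In the second term, given $U_\ell$ and $z_{\ell-1}$, the vector in parentheses has independent centered entries of bounded variance. That term therefore has mean square at most $C\|A_\ell\|_F^2\le Cn_\ell/\gamma_\ell^2$. The third term obeys the same bound because $U_\ell$ is uniform, and the fourth does by (B.3). Thus
$$\Delta_\ell\le K\gamma_\ell^{3/2}\Delta_{\ell-1}+C/\gamma_\ell,$$
and induction gives $\Delta_\ell\le C/\gamma_\ell$.

*The output.* We have
$$\mathbb E\Big[1_G\,\frac1{n_L}\sum_i|\sigma(\hat y_{L,i})-\sigma(y_{L,i})|\Big]\le C\Delta_L .$$
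For Lipschitz $\sigma$ this is immediate. For $L=1$ it follows from (4.1), Cauchy–Schwarz and the moment bound above. The average of the $\sigma(y_{L,i})$ is $\bar\sigma+\kappa b+o(1)$ in probability. The moment bound also gives $\mathbb E\|h_1\|^2\le CN$.

Take $\varphi_0=\bar\sigma n_L/N$, and a constant $\varepsilon_0>0$ below $\kappa n_L/(2N)$. For large $\gamma_L$, Markov's inequality shows that $G$ and the event in i) hold together with probability at least $0.9$. Fix matrices $U_\ell$ for which the conditional probability is at least $0.9$. Since $G$ depends only on the matrices, it holds for them. ∎

*From a protocol to a function on the cube.* From now on, $m=n_0$ and $\gamma=\gamma_1$. Give Alice $x\in\{\pm1\}^m$. Give Bob $r\in\{\pm1\}^m$ and the network of Lemma 7, with $A_1$ replaced by $A_1\mathrm{diag}(r)$. For a protocol solving Problem 1, let $p(x,r)$ be the probability that its estimate exceeds $\varphi_0$. Define
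$$g(z)=\mathbb E_r\,p(r\odot z,r)=\mathbb E_{x,r}\Big[p(x,r)\prod_j(1+z_jx_jr_j)\Big],\tag{B.4}$$
where $\odot$ is the entrywise product. The last expression is also the multilinear extension of $g$. On input $(r\odot z_0,r)$, the protocol recovers $b$ with probability at least $0.9\cdot\frac23=0.6$. Therefore
$$\mathbb E[g(z_0)\mid b=1]-\mathbb E[g(z_0)\mid b=-1]\ge0.2.\tag{B.5}$$

### B.3 Proof of Lemma 2

Use the code of Lemma 6, and consider a protocol with $c$ qubits. By (F2), the Fourier coefficients of $g$ are $\hat g(S)=\langle\hat\alpha(S),\hat\beta(S)\rangle$. Cauchy–Schwarz and Parseval give $\sum_S|\hat g(S)|\le4^c$. Let $q_0$ be the truncation of $g$ to degree $D_0=2c+4$. Then
$$|g-q_0|\le\tfrac1{32}\quad\text{on }[-\tfrac12,\tfrac12]^m.\tag{B.6}$$
The mean vector (B.2) lies in this cube. By (B.5), $\mathbb E[q_0(z_0)\mid b]$ must therefore depend on $b$.

For $z\in\{\pm1\}^{n_\ell}$, let $q_\ell(z)$ be the expectation of $q_{\ell-1}(z_{\ell-1})$ when steps 1 and 2 are run from $z_\ell=z$. We have just shown that $q_L$ is not constant. Put
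$$\Lambda=\max_\ell\frac{12\gamma_\ell^2\ln(2N)}{\omega_0^2\,n_{\ell-1}}=\Theta\Big(\frac{\log N}{N}\Big).$$
We claim that
$$\deg q_{\ell-1}\le D\le1/\Lambda\quad\Longrightarrow\quad\deg q_\ell\le\Lambda D^2.\tag{B.7}$$

By multilinearity, the expectation of $q_{\ell-1}(z_{\ell-1})$ given $y_\ell$ is the value of $q_{\ell-1}$ at (B.2). Expanding the sines writes this as a linear combination of functions $e^{i\langle\xi,y_\ell\rangle}$. Here $\xi=\gamma_\ell U_\ell a/\sqrt{n_{\ell-1}}$, where $a$ has entries in $\{0,\pm1\}$, at most $D$ of them nonzero.

The expectation of such a function is the product of characteristic functions $\prod_i\hat\mu_{z_i}(\xi_i)$. By Lemma 6, it depends only on those $z_i$ for which $|\xi_i|>\omega_0$. Suppose there are $k$ such indices. Let $s$ record the signs of $\xi$ on them and be zero elsewhere. Lemma 7 ii) gives
$$k\,\omega_0\sqrt{n_{\ell-1}}/\gamma_\ell\le\sqrt{6kD(k+D)\ln(2N)}.$$
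Thus $k\le\frac12\Lambda D(k+D)$. Since $\Lambda D\le1$, this implies $k\le\Lambda D^2$, proving (B.7).

If $\Lambda D_0<\Lambda^{2^{-L}}$, iterating (B.7) gives $\Lambda\deg q_L\le(\Lambda D_0)^{2^L}<\Lambda$, so $q_L$ would be constant. Hence
$$2c+4\ge\Lambda^{-(1-2^{-L})}.$$
For $L=1$ we can instead use $|\xi_i|\le\gamma D_0/\sqrt m$, which forces $D_0>\omega_0\sqrt m/\gamma$.

For queries, prepare $|\hat z\rangle$ by a fixed unitary followed by $\mathrm{diag}(z,1,\dots,1)$. After $c$ queries, the acceptance probability is a polynomial in $z$ of degree at most $2c$ [15]. It satisfies (B.5), so it can serve as $q_0$. ∎

### B.4 Proof of Lemma 3

For one-way quantum protocols we need a special case of the analyticity of noncommutative diffusion semigroups [21]. We include a proof.

**Lemma 8.** *Let $q\ge2$, $\tau\ge0$, $\theta^2\le1/q$ and $\zeta=e^{-\tau(1+i\theta)}$. Every function $F$ from $\{\pm1\}$ to square matrices satisfies $\mathbb E\operatorname{tr}|T_\zeta F|^q\le\mathbb E\operatorname{tr}|F|^q$.*

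*Proof.* Let $X,Y$ be the two values of $T_\zeta F$, and put $J(X)=X|X|^{q-2}$. Their derivatives in $\tau$ are $\dot X=-\dot Y=-\frac12(1+i\theta)(X-Y)$, so
$$\frac{d}{d\tau}\big(\operatorname{tr}|X|^q+\operatorname{tr}|Y|^q\big)=-\frac q2\operatorname{Re}\big[(1+i\theta)W\big],$$
where $W=\operatorname{tr}[(J(X)-J(Y))^\dagger(X-Y)]$.

Take full singular value decompositions $X=\sum x_j|u_j\rangle\langle v_j|$ and $Y=\sum y_l|u'_l\rangle\langle v'_l|$. Put $t_{jl}=\langle u_j|u'_l\rangle\langle v'_l|v_j\rangle$. Then
$$W=\sum_jx_j^q+\sum_ly_l^q-\sum_{j,l}\big(x_j^{q-1}y_l\,t_{jl}+x_jy_l^{q-1}\,\bar t_{jl}\big).$$
By Cauchy–Schwarz, the rows and columns of $(|t_{jl}|)$ have sums at most one. So $W$ is a nonnegative real number plus a nonnegative combination of terms
$$W_0=x^q+y^q-x^{q-1}ye^{i\phi}-xy^{q-1}e^{-i\phi},\qquad x,y\ge0.$$

It suffices to show that $\operatorname{Re}[(1+i\theta)W_0]\ge0$. This follows if $a_1^2+a_2^2/q\le a_0^2$, where
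$$a_0=x^q+y^q,\qquad a_1=x^{q-1}y+xy^{q-1},\qquad a_2=x^{q-1}y-xy^{q-1}.$$
By homogeneity, symmetry and continuity, assume $x=e^s$ and $y=e^{-s}$ with $s\ge0$. Using $\sinh^2u\le\frac u2\sinh2u$,
$$a_2^2=4\sinh^2((q-2)s)\le4q\sinh(2s)\sinh((2q-2)s)=q(a_0^2-a_1^2).\qquad∎$$

**Lemma 9.** *Let $g$ come from a classical protocol with $c\ge1$ bits, or from a one-way quantum protocol with $c\ge1$ qubits. If $|\operatorname{Re}\zeta_j|\le\frac23$ and $|\operatorname{Im}\zeta_j|\le\beta$ for all $j$, where $0<\beta\le\frac19$, then*
$$|g(\zeta)|\le2^{36c\beta^2}.$$

*Proof.* By convexity we may fix all classical randomness.

*Classical protocols.* Each $\zeta_j$ is a convex combination of $1$, $-1$ and $3i\operatorname{Im}\zeta_j$. By multilinearity, it suffices to bound $g$ when each coordinate takes one of these three values. In (B.4), a value $\pm1$ amounts to averaging over fixed choices of $x_j=\pm r_j$. Each such choice leaves a protocol of the same cost on the other coordinates.

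We may thus assume $\zeta=i\rho u$, with $\rho=3\beta$ and every $u_j\in[-1,1]$. The operator $T_u$ is an averaging operator, so (F3) applies to $T_\zeta=T_{i\rho}T_u$. By Hölder's inequality, a rectangle of uniform measure $\lambda$ contributes at most $\lambda^{1/(1+\rho^2)}$ to $|g(\zeta)|$. The accepting set is a disjoint union of at most $2^{c+1}$ rectangles. Concavity gives $|g(\zeta)|\le2^{(c+1)\rho^2}\le2^{36c\beta^2}$.

*One-way quantum protocols.* Here $p(x,r)=\operatorname{tr}(\rho_xE(r))$, where $\rho_x$ is a state on $c$ qubits and $0\le E(r)\le I$. For $q=1/(36\beta^2)\ge2$,
$$|g(\zeta)|\le\mathbb E_x\|(T_\zeta E)(x)\|\le\big(\mathbb E\operatorname{tr}|T_\zeta E|^q\big)^{1/q}.$$
By multilinearity we may assume $\operatorname{Re}\zeta_j=\pm\frac23$. Then $\zeta_j=\pm e^{-\tau(1+i\theta)}$ with $\tau\ge\frac14$ and $|\tau\theta|\le\frac32\beta$, so $\theta^2\le1/q$. The sign only permutes the points of the cube. Applying Lemma 8 in each coordinate gives $|g(\zeta)|\le(\mathbb E\operatorname{tr}E^q)^{1/q}\le2^{c/q}$. ∎

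**Proof of i).** Use the code of Lemma 6. Fix all entries of $y_1$ except one, which we call $t$. Let $f(t)$ be the value of $g$ at (B.2). This is an entire function, real on the real axis.

Put $Y=3\ln N/\omega_0$. For $|\operatorname{Im}t|\le Y$, the arguments of the sines have imaginary parts of size at most $\beta=\gamma Y/\sqrt m=o(1)$. Lemma 9 therefore gives $|f(t)|\le2^{36c\gamma^2Y^2/m}$. If $c$ is at most a sufficiently small multiple of $N/\ln N$, this is at most $N$.

In the same strip, $|\psi(t)|\le Ce^{k|\operatorname{Im}t|}/|t|^k$. Shifting the contour to $\operatorname{Im}t=Y$ gives
$$\Big|\int f\,d(\mu_+-\mu_-)\Big|\le2\Big|\int f(t)\psi(t)e^{i\omega t}dt\Big|\le CNe^{-\omega_0Y}=CN^{-2}.$$
Flipping one entry of $z_1$ thus changes $\mathbb E[g(z_0)\mid z_1]$ by $O(N^{-2})$. Any two values of this conditional expectation differ by $O(1/N)$, which contradicts (B.5). ∎

**Proof of ii).** The ball of radius $\sqrt N$ has an $\eta\sqrt N$-net of size $(3/\eta)^N$. Sending the nearest point of the net gives error at most $K^L\eta$, so $R^\to_\varepsilon=O(N)$.

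For $L=1$, fix a small constant $\eta$ and put $s^2=\frac12\eta^2\ln N$. We first let Bob sample from $\mathcal N(x,s^2I)$. Let $\lambda$ be the density of this law relative to $\mathcal N(0,s^2I)$. Under $\mathcal N(x,s^2I)$, the variable $\ln\lambda$ is Gaussian with mean $\|x\|^2/(2s^2)$ and variance $\|x\|^2/s^2$. So $\lambda\le M:=e^{N/s^2}$ with probability $1-o(1)$.

The players share $\lceil NM\rceil$ samples from $\mathcal N(0,s^2I)$. Alice accepts each with probability $1_{\lambda\le M}\,\lambda/M$, and sends the index of the first accepted sample. This takes $O(N/\log N)$ bits. Bob's sample has the desired law up to total variation distance $o(1)$.

Bob applies $A_1$ and adds independent Gaussian noise of covariance $s^2(I-A_1A_1^{\mathsf T})$. He obtains $A_1x+sZ$, with $Z$ standard Gaussian.

It remains to correct for the noise. Let $\chi$ be a smooth, real, even function supported in $[-1,1]$, with $\chi(0)=1$. Let $k_0$ and $k_1$ have Fourier transforms $\chi(\eta\xi)$ and $\chi(\eta\xi)e^{s^2\xi^2/2}$. Then, uniformly in $u$,
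$$\mathbb E\,(\sigma*k_1)(u+sZ_i)=(\sigma*k_0)(u)=\sigma(u)+O(K\eta).$$
The function $\sigma*k_1$ has Lipschitz constant at most
$$K\|k_1\|_1\le C\big(\|\hat k_1\|_2+\|\hat k_1'\|_2\big)=O(N^{1/4}\log N).$$
Bob outputs $\frac1N\sum_iw_i\,(\sigma*k_1)((A_1x)_i+sZ_i)$. This estimate has bias $O(K\eta)$ and variance $O(N^{-1/2}\log^3N)$. ∎

### B.5 Proof of Theorem 2

**i)** Up to constants known to Bob, $\varphi$ is the inner product of $x/\sqrt N$ and $A_1^{\mathsf T}w/\sqrt N$. Both vectors have norm at most one. Alice sends a rounded value of her norm and the signs of her inner products with $O(1)$ shared Gaussian vectors. The corresponding signs for Bob's vector differ from hers with probability equal to the angle between the two vectors divided by $\pi$. He can therefore estimate the inner product.

**ii)** As in [1], Alice sends $O(1)$ copies of $(|\hat x\rangle+|\!\perp\rangle)/\sqrt2$, where $|\!\perp\rangle$ is an additional basis vector. The quadratic and linear terms of $\varphi$ are expectations in this state of observables of norm $O(1)$ known to Bob. He knows the constant term.

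For the lower bound, assume by padding that $N$ is even, and take an instance of (F5). Let $x=\sqrt Nu$. Let the rows of $A_1$ be orthonormal bases of $H$ and $H^\perp$, with output weights $1$ and $-1$ respectively. The outputs for $A_1$ and $-A_1$ have average $a$ if $u\in H$ and $-a$ if $u\in H^\perp$, where $a$ is the leading coefficient of $\sigma$. A constant number of runs therefore solves the instance.

**iii)** Put mass $2^{1-d}\binom dj$ at $j$, using the even $j\in\{0,\dots,d\}$ for one measure and the odd $j$ for the other. For any $f$, the integral $\int f\,d(\mu_+-\mu_-)$ is $\pm2^{1-d}$ times the $d$th finite difference of $f$ at $0$. It is nonzero for $f=\sigma$, so a suitable labeling gives a code.

Apply Lemma 7, and define $q_0$ and $D_0$ as in Appendix B.3. Fix all entries of $y_1$ except one, called $t$, and let $f(t)$ be the value of $q_0$ at (B.2). This is a trigonometric polynomial of degree at most $D_0$ in $\gamma t/\sqrt m$. By (B.6), it is bounded by $2$. Bernstein's inequality gives
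$$\Big|\int f\,d(\mu_+-\mu_-)\Big|\le\sup|f^{(d)}|\le2\big(\gamma D_0/\sqrt m\big)^d .$$
Change the laws of the entries of $y_1$ one at a time. By (B.5) and (B.6),
$$0.2-\tfrac1{16}\le2N\big(\gamma D_0/\sqrt m\big)^d .$$
Hence $c=\Omega(N^{1/2-1/d})$.

**iv)** For $L=1$, Lemmas 6 and 7 require only (4.1). The argument of Appendix B.3 therefore gives $c=\Omega(\sqrt N)$.

In both iii) and iv), correctness of the protocol is used only on the event in Lemma 7 i), where $\|h_1\|\le C\sqrt N$. ∎

## C Some open questions

**Precision and growing depth.** Theorem 1 fixes $\varepsilon$ and $L$. Its exponent suggests that the advantage disappears near depth $\log\log N$, but our constants are too large to establish this. The optimal dependence on $\varepsilon$ may also distinguish smooth activations from ReLU.

**Polynomial activations.** We have no matching upper bound for Theorem 2 iii). What is the correct exponent for each degree when the pre-activations have bounded moments?

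**Rounds.** One message gives essentially no advantage, while the protocol of Lemma 1 uses polynomially many rounds. The tradeoff between rounds and qubits remains to be determined.
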